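# Grouped Least Squares Estimator and Minimax Bounds for Multiple Treatments with a Misspecified Single Index

Claude

*Autonomous unpublished manuscript*

For unconfounded multiple treatments $D=0,1,\dots,J$, Lee (2023) estimates an overlap-weight average effect of $D=d$ from the outcomes in the subsample $D=0,d$, and centers the outcome to guard against propensity score misspecification. This paper finds how much robustness is possible when $J$ is fixed and the propensity scores depend on one index through a smooth, nondegenerate link. Let $\epsilon_g$ bound the error of a continuously distributed fitted index in a conditional $2J$-th moment norm. Let $\epsilon_m$ bound the error of a fitted control-outcome regression, and let $\epsilon_\mu\le\epsilon_m$ bound the standard deviations of the conditional effects. With $N$ observations, estimators using only the subsample outcomes have minimax error of order $N^{-1/2}+\epsilon_m\epsilon_g$, even under constant effects. Over all estimators, the order is $N^{-1/2}+\min(\epsilon_m\epsilon_g,\ \epsilon_\mu+\epsilon_m\epsilon_g^k)$, where the integer $k$ is determined by the link. We prove that $k=1$ exactly for single-index multinomial logit, whereas $k=J$ for ordered probit and ordered logit. The faster rate is attained by ordinary least squares (OLS) on cell sums, without knowledge of the link.

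**Running Head**: How robust multiple treatment effect estimators can be.

## 1 Introduction

Consider a treatment $D=0,1,\dots,J$ with dummies $D_j\equiv1[D=j]$, covariates $X$, and potential outcomes $(Y^0,\dots,Y^J)$ that are independent of $D$ given $X$. We observe $N$ independent copies of $(X,D,Y)$, where $Y=\sum_jD_jY^j$. Let $\pi_{jX}\equiv P(D=j|X)$ and $\mu_j(X)\equiv E(Y^j-Y^0|X)$. In the OLS of $Y$ on $(D_1,\dots,D_J,X)$, each slope is in general contaminated by the heterogeneous effects of the other categories (Goldsmith-Pinkham et al. 2024; Lee 2023). Lee (2023) therefore keeps only the outcomes with $D=0,d$, and estimates the overlap weight (OW) average

$$\beta_d\equiv E\{\omega_d(X)\mu_d(X)\},\qquad \omega_d(X)\propto\frac{\pi_{0X}\pi_{dX}}{\pi_{0X}+\pi_{dX}},\qquad E\{\omega_d(X)\}=1.\tag{1.1}$$

For ordinal $D$, Lee obtains the propensity scores by ordered probit. Since the probit index may be wrong, he centers $Y$ with a polynomial in the fitted index, and argues that this comes close to the double debiasing (DDB) of Chernozhukov et al. (2018). Two questions remain. Could another subsample estimator do better than DDB? And is robustness lost by discarding the other outcomes?

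*This paper answers both questions with matching upper and lower bounds for single-index treatments. No subsample estimator improves on the DDB rate. With ordered probit or logit and nearly constant effects, however, each additional category buys exactly one more order of robustness to the index error.*

Specifically, suppose that

$$\pi_{jX}=\gamma_j\{g(X)\},\qquad j=0,\dots,J,\tag{1.2}$$

for a scalar index $g$ and a link $\gamma=(\gamma_0,\dots,\gamma_J)^\top$. The researcher has approximations to $g(X)$ and $E(Y^0|X)$, with errors of sizes $\epsilon_g$ and $\epsilon_m$ and of unknown form. The effects $\mu_j(X)$ have standard deviation (SD) at most $\epsilon_\mu\le\epsilon_m$. With the norms and regularity conditions of Section 2, the minimax errors have the orders

$$\text{subsample outcomes:}\quad N^{-1/2}+\epsilon_m\epsilon_g,\tag{1.3}$$

$$\text{all outcomes:}\quad N^{-1/2}+\min\{\epsilon_m\epsilon_g,\ \epsilon_\mu+\epsilon_m\epsilon_g^{\,k}\}.\tag{1.4}$$

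Here $k$ is the lowest order of a linear differential operator that has all of $\gamma_0,\dots,\gamma_J$ as eigenfunctions, with eigenvalues that are not all equal. The lower bounds hold even if $\gamma$ is known, while the estimators attaining them do not use $\gamma$.

Minimax analysis around given approximations is due to Balakrishnan et al. (2023), and Jin and Syrgkanis (2024) proved the optimality of the product rate for average effects of a binary treatment. The closest work is Jin et al. (2025), which builds on Mackey et al. (2018). For the partially linear model, they show that DDB is rate-optimal for binary treatments and, up to logarithms, for Gaussian treatments. They also give higher-order upper bounds when the treatment has additive non-Gaussian noise independent of $X$, a structure that (1.2) does not have. Gu et al. (2026) and Hu and Simchi-Levi (2026) separate approximation error from learning error, and the product of the two approximation errors remains in the sharp rate of the latter paper.

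When a likelihood is known up to nuisance parameters, higher-order orthogonal moments can be obtained by projecting off its derivatives (Waterman and Lindsay 1996; Bonhomme et al. 2026). Our estimator carries out a projection of this type for an unknown link. It does so by grouping, the device of Wald (1940) and Angrist (1991), with the fitted index treated as a mismeasured regressor. Related ideas are the small measurement error expansions of Evdokimov and Zeleneev (2023), and identification by nonlinearity in Heckman (1979) and Ben-Moshe et al. (2017).

What this paper adds is the exact exponent for every regular link, including lower bounds beyond the product rate, together with the amount of effect heterogeneity at which the gain disappears. In particular, ordered probit with three or more categories escapes the product rate under constant effects, although binary and Gaussian treatments do not.

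Section 2 states the minimax bounds. Section 3 presents the grouped OLS, finds $k$ for the usual links, and allows unrestricted $X$-heterogeneity when the effects are proportional across categories. Section 4 concludes. All proofs are in the appendix.

## 2 Minimax Bounds for Subsample and Full Sample

Let $T\equiv\hat g(X)$ be the fitted index and $\hat m(X)$ the fitted $E(Y^0|X)$. The functions $\hat g$ and $\hat m$ are treated as fixed, as when they come from another sample. Subtract $\hat m(X)$ from $Y$ and from every $Y^j$, which changes no effect. From now on, $m(X)\equiv E(Y^0|X)$ is thus the *error* of the outcome regression.

Fix a distribution of $X$ under which $T\in[0,1]$ has a density bounded above and away from zero on $[0,1]$. If this requires trimming and rescaling the fitted index, then (1.1) refers to the trimmed population.

Call the link *regular* if its components are positive on $\mathbb R$, sum to one, have bounded continuous derivatives up to order $J+1$, and satisfy, for all $u\in[0,1]$ and $d\ge1$,

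$$\det[\gamma(u),\gamma^{(1)}(u),\dots,\gamma^{(J)}(u)]\ne0,\qquad(\gamma_d/\gamma_0)^{(1)}(u)\ne0.\tag{2.1}$$

Let $\mathcal V_l(u)$ be the span of $\gamma(u),\dots,\gamma^{(l)}(u)$, and let $\circ$ denote the elementwise product. The *order* $k$ of a regular link is the smallest $l$ such that

$$a\circ\gamma(u)\in\mathcal V_l(u)\ \text{ for all }u\in[0,1],\quad\text{for some }a=(0,a_1,\dots,a_J)^\top\ne0.\tag{2.2}$$

Positivity rules out $l=0$, and every $a$ satisfies (2.2) with $l=J$. Hence $1\le k\le J$.

For $0\le\epsilon_\mu\le\epsilon_m\le1$, let $\mathcal P$ consist of all unconfounded distributions satisfying (1.2) and, for all $j$,

$$E\{|g(X)-T|^{2J}\,|\,T\}\le\epsilon_g^{2J},\quad E\{m(X)^2\}\le\epsilon_m^2,\quad SD\{\mu_j(X)\}\le\epsilon_\mu,\quad E\{(Y^j)^2|X\}\le1.\tag{2.3}$$

No smoothness is imposed on $g$, $m$ or $\mu_j$, and $Y$ may be continuous or discrete. The first condition is weaker than $|g(X)-T|\le\epsilon_g$, but stronger than a mean squared error bound. The case $\epsilon_m=1$ allows for having no outcome model, and $\epsilon_\mu=0$ means constant effects.

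With $\beta\equiv(\beta_1,\dots,\beta_J)^\top$, define

$$\mathrm{Risk}^{full}\equiv\inf_{\hat\beta}\sup_{\mathcal P}E|\hat\beta-\beta|,\qquad\mathrm{Risk}^{sub}_d\equiv\inf_{\hat\beta_d}\sup_{\mathcal P}E|\hat\beta_d-\beta_d|.$$

The first infimum is over all estimators. The second is over estimators that use $(X_i,D_i)$ for every subject, but $Y_i$ only if $D_i\in\{0,d\}$. This class contains the subsample estimators of Lee (2023), whatever the centering function. In both infima, the estimator may depend on $\gamma$ and on the distribution of $X$.

Constants, including those in $\asymp$ and $O(\cdot)$, depend only on $J$, $\gamma$ and the density bounds for $T$. Our estimators of each $\beta_d$ are truncated to $[-2,2]$, and set to zero when undefined.

**THEOREM 1.** *For a regular link, there are $\epsilon_0>0$ and $N_0$ such that, for $\epsilon_g\le\epsilon_0$, $N\ge N_0$, $0\le\epsilon_\mu\le\epsilon_m\le1$ and every $d\ge1$,*

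$$\mathrm{Risk}^{sub}_d\asymp N^{-1/2}+\epsilon_m\epsilon_g.$$

*The rate is attained by the subsample OLS of $Y$ on $D_d$ and the dummies for $\lceil N^{1/2}\rceil$ equal intervals of $T$.*

**THEOREM 2.** *Under the conditions of Theorem 1, for a link of order $k$,*

$$\mathrm{Risk}^{full}\asymp N^{-1/2}+\min\{\epsilon_m\epsilon_g,\ \epsilon_\mu+\epsilon_m\epsilon_g^{\,k}\}.$$

*If $k=J$, this is also the minimax rate for each $\beta_d$ separately. The lower bounds in Theorems 1 and 2 continue to hold if $Y$ is restricted to $\pm1$ and $|g(X)-T|\le\epsilon_g$.*

**Remark 1.** The estimator in Theorem 1 is Lee's robustified subsample OLS with both $Y$ and $D_d$ centered by step functions of $T$. No other use of the subsample outcomes has a better worst-case rate over $\mathcal P$. When $\epsilon_\mu=\epsilon_m$, Theorem 2 shows that the other outcomes do not improve the rate either.

**Remark 2.** If $k\ge2$ and $\epsilon_g\to0$, the subsample approach is rate-optimal if and only if

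$$\epsilon_m\epsilon_g=O(N^{-1/2}+\epsilon_\mu).$$

The loss otherwise can be polynomial in $N$. With constant effects and $\epsilon_m=1$, root-$N$ accuracy requires $\epsilon_g=O(N^{-1/2})$ in the subsample, but only $\epsilon_g=O(N^{-1/(2k)})$ in the full sample.

**Remark 3.** In the construction behind the term $\epsilon_\mu$, the effect of $D=d$ is constant, and only the effects of the other categories vary. That term is therefore a contamination bound, and it applies to every estimator, linear or not.

## 3 Grouped OLS with Powers of the Fitted Index

### 3.1 Estimator and Its Risk

For intuition, take constant effects and consider the subjects with $T$ near $u$. Confounding shifts the vector of category totals of $Y$ by a local average of $m(X)\gamma\{g(X)\}$. By Taylor expansion, this shift lies in $\mathcal V_{q-1}(u)$ up to a remainder of order $q$. The effects shift the same vector along $(0,\beta^\top)^\top\circ\gamma(u)$. By (2.2), the two kinds of shift can be told apart when $q\le k$.

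The space $\mathcal V_{q-1}(u)$ is unknown. However, the same expansion applies to $1,T,\dots,T^{q-1}$ in place of $m(X)$, so the category totals of these observed variables approximately span it.

Accordingly, split $[0,1]$ into $L$ intervals $B_\ell$ of length $b=1/L$, with left endpoints $u_\ell$. Define

$$I_\ell\equiv1[T\in B_\ell],\qquad\mathbf D\equiv(D_0,\dots,D_J)^\top,\qquad R\equiv(1,x,\dots,x^{q-1})^\top\ \text{ at }x=\frac{T-u_\ell}{b}\text{ for }T\in B_\ell.$$

Form the scaled sums over the interval-by-category cells:

$$\hat y_\ell\equiv\frac1{Nb}\sum_iI_{\ell i}\mathbf D_iY_i,\qquad\hat n_\ell\equiv\frac1{Nb}\sum_iI_{\ell i}\mathbf D_i,\qquad\hat A_\ell\equiv\frac1{Nb}\sum_iI_{\ell i}\mathbf D_iR_i^\top.$$

Let $\hat S_\ell$ be $\mathrm{diag}(\hat n_\ell)$ without its column for $D=0$. The *grouped OLS* $\hat\beta^q$ is the $\theta$-part of the solution to

$$\min_{\theta,\alpha_1,\dots,\alpha_L}\ \sum_{\ell=1}^L|\hat y_\ell-\hat S_\ell\theta-\hat A_\ell\alpha_\ell|^2.\tag{3.1}$$

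In words, take $Y$, the treatment dummies and the interval-specific powers of $T$, sum each within cells, and then apply OLS.

**THEOREM 3.** *For a regular link of order $k$ and $1\le q\le k$, there are constants $C_0\ge1$, $b_0>0$ and $C$ such that, whenever*

$$\max\{C_0\epsilon_g,\ N^{-1/(2q)}\}\le b\le b_0,\tag{3.2}$$

*we have*

$$\sup_{\mathcal P}E|\hat\beta^q-\beta|\le C(N^{-1/2}+\epsilon_\mu+\epsilon_mb^q).$$

*The same constants serve for all regular links whose derivatives of orders $0,\dots,J+1$ are uniformly close enough to those of $\gamma$.*

Take $q=k$ and $b$ within a factor of two of the left side of (3.2). The risk is then $O(N^{-1/2}+\epsilon_\mu+\epsilon_m\epsilon_g^k)$. The better of this estimator and the one in Theorem 1 gives the upper bound in Theorem 2. These choices use the error bounds in (2.3); we do not claim adaptation to them.

### 3.2 Order for Ordinal and Multinomial Treatments

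For $\lambda>0$ and thresholds $-\infty=\tau_0<\tau_1<\dots<\tau_J<\tau_{J+1}=\infty$, the ordered choice link with distribution function $F$ is

$$\gamma_j(u)=F(\lambda u-\tau_j)-F(\lambda u-\tau_{j+1}).\tag{3.3}$$

**THEOREM 4.** *(i) If $F$ is normal or logistic, then (3.3) is regular and has order $J$, for all $J$, $\lambda$ and thresholds.*

*(ii) A regular link has order $1$ if and only if it is a single-index multinomial logit on $[0,1]$, that is, $\gamma_j(u)\propto\exp\{c_j+a_j\psi(u)\}$ for some constants $c_j,a_j$ and some function $\psi$.*

*(iii) For each $k=1,\dots,J$, the link proportional to $(1,e^u,\dots,e^{(J-1)u},\ \sum_{i=0}^{k-1}e^{(J+i)u})^\top$ is regular and has order $k$.*

Every regular binary link has the form in (ii), which agrees with the known optimality of DDB for binary treatments. Under constant effects, the product rate is thus a feature of one-parameter exponential families, and it can be beaten for every other regular link.

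By (i) and the last part of Theorem 3, the exponent $J$ also holds throughout a fixed neighborhood of ordered probit. Hence a small, smooth misspecification of the error distribution does not change the rate.

### 3.3 Heterogeneous Effects Proportional across Categories

The simulation designs of Lee (2023) have $\mu_j(X)=j\mu(X)$, where $\mu(X)$ is far from constant. More generally, suppose that

$$\mu_j(X)=s_j\mu(X)\quad\text{for a known }s=(0,s_1,\dots,s_J)^\top\text{ with }s_d\ne0.\tag{3.4}$$

Here the exponent $J$ needs no bound on the heterogeneity, provided that the weight in (1.1) may differ slightly from the OW.

Set $q=J$. In each interval separately, regress $\hat y_\ell$ on $(s\circ\hat n_\ell,\hat A_\ell)$, and let $\hat\mu_\ell$ be the first slope. With $N_{\ell j}$ denoting the cell counts and $0/0\equiv0$, define

$$\tilde\beta_d\equiv s_d\frac{\sum_\ell W_\ell\hat\mu_\ell}{\sum_\ell W_\ell},\qquad W_\ell\equiv\frac{N_{\ell0}N_{\ell d}}{N_{\ell0}+N_{\ell d}}.\tag{3.5}$$

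Constants in the next theorem may also depend on $s$.

**THEOREM 5.** *Let the link be regular, with $s\circ\gamma(u)\notin\mathcal V_{J-1}(u)$ for all $u\in[0,1]$. In (2.3), replace the SD bound with (3.4), and assume $|g(X)-T|\le\epsilon_g$. Under (3.2) with $q=J$ and suitable $C_0,b_0$, there is a sample-dependent weight $\hat\omega(x)>0$ with $\int\hat\omega\,dP_X=1$ such that*

$$E\Big|\tilde\beta_d-\int\hat\omega(x)\mu_d(x)\,dP_X(x)\Big|\le C(N^{-1/2}+\epsilon_mb^J).$$

*If $b\to0$, then $\sup_x|\hat\omega(x)/\omega_d(x)-1|\to^p0$. Conversely, for $\epsilon_g\le\epsilon_0$ and $N\ge N_0$, every estimator has worst-case expected distance at least $c(N^{-1/2}+\epsilon_m\epsilon_g^J)$ from the set of all weighted averages of $\mu_d(X)$, for a constant $c>0$.*

For ordered probit and logit, the proof of Theorem 4 shows that the condition on $s$ fails at no more than finitely many points of any bounded interval. Theorem 5 then applies on any compact index window that avoids those points.

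## 4 Conclusions

For single-index treatments with a regular link, this paper determined the best attainable robustness to index misspecification. A step-function version of the robustified subsample OLS is rate-optimal among subsample estimators. It is also rate-optimal among all estimators when the effect heterogeneity is at least as large as the DDB bias $\epsilon_m\epsilon_g$. With less heterogeneity, the discarded categories carry information about the remaining confounding. For ordered probit and logit, they reduce the confounding term to $\epsilon_m\epsilon_g^J$, and no further.

These are rate results for fixed $J$. The constants may be large when $J$ is large or the index varies little, and we have not studied finite-sample performance. We also do not claim the upper bounds when only the mean squared error of the index is controlled.

## APPENDIX

Write $g=g(X)$ and $w_d\equiv\gamma_0\gamma_d/(\gamma_0+\gamma_d)$, which is Lipschitz on $\mathbb R$. Set $\beta_0\equiv0$, $\rho_j\equiv\mu_j(X)-\beta_j$ and $\rho\equiv(\rho_0,\dots,\rho_J)^\top$. By (2.3), $|m|\le1$, $|\mu_j|\le2$ and $|\beta_j|\le2$. For small $\epsilon_g$ we have $Ew_d(g)\ge c$, so that $|\beta_d-E\mu_d(X)|\le C\epsilon_\mu$. Therefore

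$$E\{w_d(g)\rho_d\}=0,\qquad E|\rho|^2\le C\epsilon_\mu^2.\tag{A.1}$$

### A Lemma for the Lower Bounds

The lemma uses the standard device of mixing over a fine partition, as in Robins et al. (2009) and Balakrishnan et al. (2023).

Let $\epsilon\equiv\epsilon_g>0$, and let $\mathcal Z\subset[0,1]$ be finite. Define $G_z(u)\equiv(1-\epsilon)u+\epsilon z$, so that $G_z(u)\in[0,1]$ and $|G_z(u)-u|\le\epsilon$.

**LEMMA.** *Let $m(u,z)$ and $\mu_j(u)$ be measurable, with $|m|\le\epsilon_m/2$, $|\mu_j|\le1/2$, $SD\{\mu_j(T)\}\le\epsilon_\mu$, $\mu_0\equiv0$ and $\mu_d\equiv t\ge0$. Suppose that*

$$\sum_{z\in\mathcal Z}\gamma_j\{G_z(u)\}\{m(u,z)+\mu_j(u)\}=0\quad\text{for all }u\in[0,1]\text{ and }j\in\mathcal J.\tag{A.2}$$

*Then every estimator of $\beta_d$ that uses $Y_i$ only when $D_i\in\mathcal J$ has worst-case risk at least $t/2$ over $\mathcal P$.*

*Proof.* Split $[0,1]$ into $n$ equal intervals. Let $\zeta:[0,1]\to\mathcal Z$ be constant on each interval, with independent uniform values. Given $\zeta$, set $g=G_{\zeta(T)}(T)$, and draw $Y^j\in\{-1,1\}$ independently of $D$ given $X$. Under the null, $E(Y^j|X)=0$. Under the alternative, $E(Y^j|X)=m\{T,\zeta(T)\}+\mu_j(T)$. For every $\zeta$, both distributions belong to $\mathcal P$, with $\beta_d=0$ and $\beta_d=t$ respectively.

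With probability at least $1-CN^2/n$, the $T_i$ fall into distinct intervals. Given such covariates, and after averaging over $\zeta$, the pairs $(D_i,Y_i)$ are independent. Under the alternative, the conditional probability of $(D_i,Y_i)=(j,y)$ is

$$\frac1{2|\mathcal Z|}\sum_z\gamma_j\{G_z(T_i)\}\big[1+y\{m(T_i,z)+\mu_j(T_i)\}\big].$$

By (A.2), this equals its null value for $j\in\mathcal J$. Its sum over $y$ equals the null value for every $j$. The two mixture distributions of the usable data are thus within total variation $CN^2/n$.

Let $\bar\beta$ be the estimator truncated to $[0,t]$. The two average risks sum to at least $E_0\bar\beta+E_1(t-\bar\beta)\ge t(1-CN^2/n)$. Let $n\to\infty$. ∎

The term $N^{-1/2}$ in all lower bounds follows from a two-point argument. Fix $a$ with $a_0=0$ and $a_d=1$, set $g=T$, and compare $Y^j=\pm1$ with mean $0$ and with mean $ta_j$. The Kullback–Leibler divergence is at most $Nt^2\max_ja_j^2$. For $t=cN^{-1/2}$ the total variation is at most $1/2$, so the risk is at least $t/4$. This also covers $\epsilon_g=0$.

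### Proof for Theorem 1

*Lower bound.* Take $\mathcal Z=\{0,1\}$ and $o_j\equiv\gamma_j/\gamma_0$, and suppress the argument $u$ of $G_z$. Define

$$m(u,0)\equiv\frac{\kappa(u)}{\gamma_0(G_0)},\qquad m(u,1)\equiv-\frac{\kappa(u)}{\gamma_0(G_1)},\qquad\kappa(u)\equiv t\,\frac{\gamma_d(G_0)+\gamma_d(G_1)}{o_d(G_1)-o_d(G_0)}.\tag{A.3}$$

Since $G_1-G_0=\epsilon$, (2.1) gives $|\kappa|+|m|\le Ct/\epsilon$. With $\mu_j\equiv t1[j=d]$, (A.2) holds for $\mathcal J=\{0,d\}$. The Lemma applies with $t=c\epsilon_m\epsilon_g$.

*Upper bound.* Use the intervals $B_\ell$ of Section 3.1 with $L=\lceil N^{1/2}\rceil$. With $W_\ell$ as in (3.5) and cell means $\bar Y_{\ell j}$, the estimator is

$$\sum_\ell W_\ell(\bar Y_{\ell d}-\bar Y_{\ell0})\Big/\sum_\ell W_\ell.$$

Let $\Delta_\ell\equiv E(Y|I_\ell=1,D=d)-E(Y|I_\ell=1,D=0)$, so that $|\Delta_\ell|\le2$. Given the cell memberships, $\sum_\ell W_\ell(\bar Y_{\ell d}-\bar Y_{\ell0}-\Delta_\ell)$ has mean zero and variance at most $\sum_\ell W_\ell\le N$.

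Replacing one subject changes $\sum_\ell W_\ell$ and $\sum_\ell W_\ell(\Delta_\ell-\beta_d)$ by at most a constant. By the Efron–Stein inequality, both have variance $O(N)$.

Let $p_\ell\equiv P(D=d\,|\,I_\ell=1,D\in\{0,d\})$, and write $p=p_\ell$ when $T\in B_\ell$. The binomial moments give

$$E(W_\ell\,|\,N_{\ell0}+N_{\ell d}=n)=\max(n-1,0)\,p_\ell(1-p_\ell).$$

Hence $EW_\ell=NP(I_\ell=1,D\in\{0,d\})p_\ell(1-p_\ell)+O(1)$. It follows that $E\sum_\ell W_\ell\ge cN$, and

$$\frac1NE\sum_\ell W_\ell(\Delta_\ell-\beta_d)=E\{(D_0+D_d)(D_d-p)(Y-\beta_dD_d)\}+O(L/N).$$

By (A.1), the expectation on the right is

$$E[\{(1-p)\gamma_d(g)-p\gamma_0(g)\}m]+E[\{(1-p)\gamma_d(g)-w_d(g)\}\rho_d].$$

Since $p=\gamma_d(T)/\{\gamma_0(T)+\gamma_d(T)\}+O(b+\epsilon_g)$, both expressions in braces are $O(b+\epsilon_g+|g-T|)$. By Cauchy–Schwarz, the display is $O\{(b+\epsilon_g)(\epsilon_m+\epsilon_\mu)\}=O(N^{-1/2}+\epsilon_m\epsilon_g)$.

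Finally, $P(\sum_\ell W_\ell<cN/2)=O(1/N)$ by Chebyshev's inequality, and truncation bounds the loss on that event. ∎

### Proof for Theorem 2

The upper bound was derived after Theorem 3. For the lower bound, since $\epsilon_g^k\le\epsilon_g$, it suffices to obtain the terms $\min(\epsilon_m\epsilon_g,\epsilon_\mu)$ and $\epsilon_m\epsilon_g^k$ separately.

*First term.* Keep (A.3), and define for every $j$

$$\mu_j(u)\equiv\kappa(u)\,\frac{o_j(G_1)-o_j(G_0)}{\gamma_j(G_0)+\gamma_j(G_1)}.$$

Then $\mu_0=0$, $\mu_d=t$ and $|\mu_j|\le Ct$, and (A.2) holds for all $j$. The Lemma applies with $t=c\min(\epsilon_m\epsilon_g,\epsilon_\mu)$.

*Second term.* Take $a$ satisfying (2.2) with $l=k$, scaled so that $a_d=1$ for some $d$. If $k=J$, any $d$ can be used. Let $\mathcal Z=\{0,1/J,\dots,1\}$ and $v\equiv(1-\epsilon)u$. Define the square matrices

$$\Xi\equiv[\gamma(G_z)]_{z\in\mathcal Z},\qquad\Gamma\equiv[\gamma^{(i)}(v)/i!]_{i=0}^J,\qquad\Lambda\equiv\mathrm{diag}(1,\epsilon,\dots,\epsilon^J).$$

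By (2.1), $\Gamma^{-1}$ is bounded. Since $G_z=v+\epsilon z$, Taylor's theorem shows that $\Lambda^{-1}\Gamma^{-1}\Xi$ is the Vandermonde matrix $[z^i]_{i,z}$ plus $O(\epsilon)$. Its inverse is therefore bounded when $\epsilon\le\epsilon_0$.

For $l\le k$, we also have

$$\gamma^{(l)}(G_z)=\sum_{i=l}^J\gamma^{(i)}(v)\frac{(\epsilon z)^{i-l}}{(i-l)!}+O(\epsilon^{J+1-l}).$$

Thus $|\Lambda^{-1}\Gamma^{-1}\gamma^{(l)}(G_z)|\le C\epsilon^{-l}$, and consequently $|\Xi^{-1}\gamma^{(l)}(G_z)|\le C\epsilon^{-l}$.

By (2.2), $a\circ\gamma(G_z)$ is a combination of the vectors $\gamma^{(l)}(G_z)$ with $l\le k$. Its coefficients are bounded, by (2.1). Hence

$$\{m(u,z)\}_{z\in\mathcal Z}\equiv-t\,\Xi^{-1}\sum_za\circ\gamma(G_z)$$

has norm at most $Ct\epsilon^{-k}$. With the constant effects $\mu_j\equiv ta_j$, (A.2) holds for all $j$. The Lemma applies with $t=c\epsilon_m\epsilon_g^k$. ∎

### Proof for Theorem 3

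Let $A_\ell$, $n_\ell$ and $S_\ell$ be the expectations of $\hat A_\ell$, $\hat n_\ell$ and $\hat S_\ell$. Let $\hat Q_\ell$ and $Q_\ell$ be the orthogonal projections off the column spaces of $\hat A_\ell$ and $A_\ell$, and let $Q(u)$ be the projection off $\mathcal V_{q-1}(u)$. Write $f_\ell\equiv E(I_\ell)/b\in[c,C]$ and $\|U\|_\ell^2\equiv E(I_\ell|U|^2)/b$. By Cauchy–Schwarz, $b\sum_\ell\|U\|_\ell\le(E|U|^2)^{1/2}$.

*Step 1: the cell sums recover $\mathcal V_{q-1}$.* Define $R^*$ as $R$ with $x=(g-u_\ell)/b$, still for $T\in B_\ell$. By (2.3) and $\epsilon_g\le b$,

$$E(|R^*-R|\,|\,T)\le C\epsilon_g/b,\qquad E(|R^*|^2|T)\le C.$$

The smallest eigenvalue of $E(I_\ell RR^\top)/b$ is bounded away from zero, because the density of $T$ is. Thus, for large $C_0$, the matrix $M_\ell\equiv E(I_\ell R^*R^\top)/b$ has a bounded inverse.

Let $\Gamma_\ell\equiv[\gamma^{(i)}(u_\ell)/i!]_{i=0}^{q-1}$ and $\Lambda_b\equiv\mathrm{diag}(1,b,\dots,b^{q-1})$. For $T\in B_\ell$, Taylor's theorem and (2.3) give

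$$\gamma(g)=\Gamma_\ell\Lambda_bR^*+r,\qquad|r|\le C|g-u_\ell|^q,\qquad\|r\|_\ell\le Cb^q.\tag{A.4}$$

Since $A_\ell=E\{I_\ell\gamma(g)R^\top\}/b$, we obtain $A_\ell=\Gamma_\ell\Lambda_bM_\ell+O(b^q)$. Therefore

$$A_\ell M_\ell^{-1}\Lambda_b^{-1}=\Gamma_\ell+O(b).$$

By (2.1), the singular values of $\Gamma_\ell$ are bounded above and away from zero. At such a matrix, a perturbation of norm $e$ changes the projection by at most $Ce$. This holds by smoothness for small $e$, and trivially otherwise. Right multiplication by $M_\ell^{-1}\Lambda_b^{-1}$ preserves column spaces. Hence, for small $b_0$,

$$|Q_\ell-Q(u_\ell)|\le Cb,\qquad|\hat Q_\ell-Q_\ell|\le Cb^{1-q}|\hat A_\ell-A_\ell|.\tag{A.5}$$

Note also that $n_\ell=f_\ell\gamma(u_\ell)+O(b)$, and that $\hat n_\ell$ is the first column of $\hat A_\ell$.

*Step 2: confounding.* Set $\alpha_\ell\equiv M_\ell^{-1}E(I_\ell R^*m)/b$. Then $|\alpha_\ell|\le C\|m\|_\ell\le C$, and $E\{I_\ell R^*(m-R^\top\alpha_\ell)\}=0$. By (A.4),

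$$\frac1b\big|E\{I_\ell\gamma(g)(m-R^\top\alpha_\ell)\}\big|=\frac1b\big|E\{I_\ell\,r\,(m-R^\top\alpha_\ell)\}\big|\le Cb^q\|m\|_\ell.\tag{A.6}$$

*Step 3: sampling error.* Each entry of $\hat A_\ell$ averages independent variables bounded by $1/b$, with variance at most $C/b$. Hence $E|\hat A_\ell-A_\ell|^2\le C/(Nb)$.

For a small constant $c_1$, let $\mathcal E$ be the event $\max_\ell|\hat A_\ell-A_\ell|\le c_1b^{q-1}$. By (3.2), $L\le N^{1/(2q)}\le Nb^{2q-1}$. Bernstein's inequality then gives

$$P(\mathcal E^c)\le CL\exp(-c\,c_1^2Nb^{2q-1})=O(N^{-1/2}).\tag{A.7}$$

Now let $\hat v_\ell\equiv(Nb)^{-1}\sum_iI_{\ell i}\mathbf D_iU_i$, where $U$ is any fixed function of $(X,D,Y)$ with $E(U^2|X)\le C$. Let $K_\ell$ be bounded nonrandom matrices, and suppose that $|\hat K_\ell-K_\ell|\le Cb^{1-q}|\hat A_\ell-A_\ell|$ on $\mathcal E$. Then

$$E\Big\{1_{\mathcal E}\Big|b\sum_\ell\hat K_\ell(\hat v_\ell-E\hat v_\ell)\Big|\Big\}\le\frac C{\sqrt N}+\frac C{Nb^q}\le\frac{2C}{\sqrt N}.\tag{A.8}$$

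Indeed, $b\sum_\ell K_\ell(\hat v_\ell-E\hat v_\ell)$ is a centered average of $N$ independent vectors with bounded second moments. For the part involving $\hat K_\ell-K_\ell$, use $E|\hat v_\ell-E\hat v_\ell|^2\le C/(Nb)$ and Cauchy–Schwarz to get the bound $Cb^{1-q}/(Nb)$. No independence between $\hat K_\ell$ and $\hat v_\ell$ is needed. The last inequality in (A.8) is due to (3.2).

*Step 4: identification.* Let $S(u)$ be $\mathrm{diag}\{\gamma(u)\}$ without its first column, and define

$$H\equiv\int_0^1S(u)^\top Q(u)S(u)\,du.$$

If $\theta^\top H\theta=0$, then by continuity $(0,\theta^\top)^\top\circ\gamma(u)\in\mathcal V_{q-1}(u)$ for all $u\in[0,1]$. Since $q-1<k$, this forces $\theta=0$. Thus $H$ is positive definite.

On $\mathcal E$, (A.5) gives

$$\hat H\equiv b\sum_\ell\hat S_\ell^\top\hat Q_\ell\hat S_\ell=b\sum_\ell f_\ell^2S(u_\ell)^\top Q(u_\ell)S(u_\ell)+O(b+c_1).$$

The integrand of $H$ is Lipschitz, and $f_\ell\ge c$. Hence $|\hat H^{-1}|\le C$ on $\mathcal E$, for small $b_0$ and $c_1$.

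*Step 5: conclusion.* Take $U=Y-\beta_D-R^\top\alpha_\ell$ for $T\in B_\ell$, so that $\hat v_\ell=\hat y_\ell-\hat S_\ell\beta-\hat A_\ell\alpha_\ell$. Since $\hat Q_\ell\hat A_\ell=0$, partialling out in (3.1) gives, on $\mathcal E$ and before truncation,

$$\hat\beta^q-\beta=\hat H^{-1}\,b\sum_\ell\hat S_\ell^\top\hat Q_\ell\hat v_\ell.$$

By unconfoundedness,

$$E\hat v_\ell=\frac1bE\big[I_\ell\{\gamma(g)(m-R^\top\alpha_\ell)+\gamma(g)\circ\rho\}\big].$$

Then (A.6) and (A.1) give $b\sum_\ell|E\hat v_\ell|\le C(\epsilon_mb^q+\epsilon_\mu)$. Apply (A.8) with $\hat K_\ell=\hat S_\ell^\top\hat Q_\ell$, which is bounded on $\mathcal E$, and $K_\ell=S_\ell^\top Q_\ell$. Off $\mathcal E$, use truncation and (A.7). This proves the risk bound.

The constants depend on the link only through its derivative bounds and through lower bounds on three quantities: $\min_j\gamma_j$ on $[0,1]$, the singular values of $[\gamma,\dots,\gamma^{(q-1)}]$ on $[0,1]$, and the eigenvalues of $H$. All of these bounds persist under small perturbations of the link, which proves the last claim. ∎

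### Proof for Theorem 4

*(i).* Rescaling $u$, take $\lambda=1$ and work on $[0,\lambda]$. With $f$ the density of $F$, we have $\gamma_j(u)=\int_{\tau_j}^{\tau_{j+1}}f(u-t)dt$. Thus $(\log\gamma_j)^{(1)}(u)$ is an average of $(\log f)^{(1)}(u-t)$ over $t\in(\tau_j,\tau_{j+1})$. Both densities are strictly log-concave, so this average strictly increases in $j$. The second part of (2.1) follows.

Let $F_i(u)\equiv F(u-\tau_i)=\sum_{j\ge i}\gamma_j(u)$. For any vector $h$,

$$h^\top\gamma(u)=h_0+\sum_{i=1}^J(h_i-h_{i-1})F_i(u).$$

For probit, the derivative of this function is the normal density $\phi(u)$ times a combination of the $J$ functions $e^{\tau_iu}$. By the Vandermonde determinant, a nonzero such combination has no zero of multiplicity $J$. For logit, put $x=e^u$ and $t_i=e^{\tau_i}$. Then $h^\top\gamma$ is a polynomial in $x$ of degree at most $J$ divided by $\prod_{i=1}^J(x+t_i)$, and the polynomial is nonzero if $h\ne0$. In both cases, $h^\top\gamma$ has no zero of multiplicity $J+1$ unless $h=0$. This is the first part of (2.1).

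It remains to show $k=J$, which is trivial for $J=1$. Let $J\ge2$. For each link we give analytic functions $\theta_i(v)$ such that

$$\sum_{i=1}^J\theta_i(v)\{F_i(u)-F_i(v)\}=O(|u-v|^J)\quad\text{as }u\to v.\tag{A.9}$$

The left side is $h(v)^\top\gamma(u)$, where $h_j(v)\equiv\sum_i\theta_i(v)\{1[j\ge i]-F_i(v)\}$. Hence $h(v)$ is orthogonal to $\mathcal V_{J-1}(v)$. For $a$ with $a_0=0$ and increments $\delta_l\equiv a_l-a_{l-1}$, the covariances of the indicators $1[D\ge i]$ give

$$\Psi_a(v)\equiv h(v)^\top\{a\circ\gamma(v)\}=\sum_{i,l=1}^J\theta_i(v)\,\delta_l\,F_{\max(i,l)}(v)\{1-F_{\min(i,l)}(v)\}.\tag{A.10}$$

If $a\circ\gamma(v)\in\mathcal V_{J-1}(v)$ at infinitely many points of a bounded interval, then $\Psi_a\equiv0$ on $\mathbb R$ by analyticity. We show that this forces $a=0$. That proves $k=J$, as well as the claim following Theorem 5.

*Probit.* Take $\theta_i(v)=c_i/\phi(v-\tau_i)$, where $c_i\equiv1/\prod_{1\le l\le J,\,l\ne i}(\tau_i-\tau_l)$. At $u=v+x$, the derivative of the left side of (A.9) is

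$$e^{-vx-x^2/2}\sum_ic_ie^{\tau_ix}.$$

This is $O(|x|^{J-1})$, because $\sum_ic_i\tau_i^n=0$ for $n\le J-2$. Thus (A.9) holds.

Let $v\to\infty$, and use the Mills ratio

$$\mathcal M(x)\equiv\frac{1-\Phi(x)}{\phi(x)}=\int_0^\infty e^{-xy-y^2/2}dy.$$

A term of (A.10) with $l<i$ contains the factor $\mathcal M(v-\tau_l)\phi(v-\tau_l)/\phi(v-\tau_i)=O(e^{-cv})$. A term with $l\ge i$ equals $c_i\delta_l\mathcal M(v-\tau_i)+O(e^{-cv})$. Hence $\Psi_a\equiv0$ implies

$$\int_0^\infty e^{-vy}\chi(y)\,dy=O(e^{-cv}),\qquad\chi(y)\equiv e^{-y^2/2}\sum_ic_i(a_J-a_{i-1})e^{\tau_iy}.$$

The function $\chi$ is bounded and analytic. If its first nonzero Taylor term at zero were $\chi_ny^n$, the integral would be asymptotic to $\chi_nn!\,v^{-n-1}$, a contradiction. Therefore $\chi\equiv0$. By linear independence of the exponentials, $a_{i-1}=a_J$ for all $i$. Since $a_0=0$, we get $a=0$.

*Logit.* Put $z=e^v$, $t_0\equiv0$ and $c_i\equiv1/\prod_{0\le l\le J,\,l\ne i}(t_i-t_l)$. Partial fractions give

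$$\frac{(x-z)^J}{\prod_{i=1}^J(x+t_i)}=1-\sum_{i=1}^Jc_i(z+t_i)^J\{1-F_i(u)\}.$$

Hence (A.9) holds with $\theta_i(v)=c_i(z+t_i)^J$, and (A.10) becomes

$$\frac{\Psi_a(v)}z=\sum_{l=1}^J\frac{\delta_l}{z+t_l}\sum_{i=1}^Jc_i\min(t_i,t_l)(z+t_i)^{J-1}.$$

The residue of this rational function at $z=-t_l$ is $\delta_l$ times the divided difference, on $t_0,\dots,t_J$, of

$$\varphi(t)\equiv\min(t,t_l)(t-t_l)^{J-1}=t_l(t-t_l)^{J-1}+(t-t_l)^J\,1[t<t_l].$$

Here we used $\varphi(t_0)=0$. The function $\varphi^{(J-1)}$ is Lipschitz, with derivative $J!\,1[t<t_l]$. By the Hermite–Genocchi formula, the divided difference is

$$\frac1{J!}E\,\varphi^{(J)}\Big(\sum_{i=0}^JV_it_i\Big)=P\Big(\sum_{i=0}^JV_it_i<t_l\Big),$$

where $V$ is uniform on the unit simplex. This probability is positive, since $t_0<t_l$. Thus $\Psi_a\equiv0$ forces every $\delta_l=0$, and $a=0$.

*(ii).* Order $1$ means that $a_j=\alpha_0(u)+\alpha_1(u)(\log\gamma_j)^{(1)}(u)$ for all $j$, for some functions $\alpha_0,\alpha_1$ and some $a\ne0$ with $a_0=0$. Subtracting the equation for $j=0$ gives

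$$a_j=\alpha_1(u)\{\log(\gamma_j/\gamma_0)\}^{(1)}(u).$$

Choose $d$ with $a_d\ne0$. Then $\alpha_1$ never vanishes, and $\log(\gamma_j/\gamma_0)=c_j+a_j\psi$ with $\psi\equiv a_d^{-1}\log(\gamma_d/\gamma_0)$.

Conversely, take a regular link of the stated form, normalized so that $a_0=0$. By (2.1), $a\ne0$ and $\psi^{(1)}$ never vanishes. The choices $\alpha_1=1/\psi^{(1)}$ and $\alpha_0=-\alpha_1(\log\gamma_0)^{(1)}$ then give order $1$.

*(iii).* By Leibniz's rule, multiplying $\gamma$ by a positive smooth function does not change the spaces $\mathcal V_l(u)$. We may therefore work with the unnormalized vector. Its determinant in (2.1) is a sum of $k$ positive Vandermonde terms, and the other regularity conditions are immediate.

Let $\Pi(x)\equiv\prod_{i=0}^{k-1}(x-J-i)$. Applying $\Pi(d/du)-\Pi(0)$ gives (2.2) with $l=k$ and $a_j=\Pi(j)-\Pi(0)$. Here $a_J=-\Pi(0)\ne0$, so the order is at most $k$.

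Suppose now that $a_0=0$ and $a\circ\gamma(u)=\{\Pi_u(d/du)\gamma\}(u)$ for polynomials $\Pi_u$ of degree at most $k-1\le J-1$. The first $J$ coordinates give $\Pi_u(j)=a_j$ for $j<J$, so $\Pi_u$ does not depend on $u$. The last coordinate then gives $\Pi_u(J+i)=a_J$ for $i=0,\dots,k-1$. Hence $\Pi_u$ is constant, and $a=0$. ∎

### Proof for Theorem 5

Steps 1 to 3 of the proof for Theorem 3 use neither $q\le k$ nor the SD bound, so they apply with $q=J$. Define

$$\hat s_\ell\equiv s\circ\hat n_\ell,\qquad\hat h_\ell\equiv\frac{\hat n_{\ell0}\hat n_{\ell d}}{\hat n_{\ell0}+\hat n_{\ell d}}\cdot\frac{\hat Q_\ell\hat s_\ell}{|\hat Q_\ell\hat s_\ell|^2}.$$

Before truncation,

$$\tilde\beta_d=s_d\,\frac{b\sum_\ell\hat h_\ell^\top\hat y_\ell}{b\sum_\ell\hat h_\ell^\top\hat s_\ell}.$$

By assumption, $|Q(u)\{s\circ\gamma(u)\}|\ge c$ on $[0,1]$. Let $h_\ell$ be $\hat h_\ell$ evaluated at $(n_\ell,Q_\ell)$. For small $b_0$ and $c_1$, (A.5) shows that on $\mathcal E$ the vectors $\hat h_\ell$ are bounded, and $|\hat h_\ell-h_\ell|\le Cb^{1-J}|\hat A_\ell-A_\ell|$.

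For $\hat g(x)\in B_\ell$, set $\tilde\omega(x)\equiv\hat h_\ell^\top[s\circ\gamma\{g(x)\}]$. Since $|g(x)-u_\ell|\le2b$ and $n_\ell=f_\ell\gamma(u_\ell)+O(b)$, we have on $\mathcal E$

$$\sup_x|\tilde\omega(x)-w_d\{g(x)\}|\le C\Big(b+b^{1-J}\max_\ell|\hat A_\ell-A_\ell|\Big).\tag{A.11}$$

Thus $\tilde\omega\ge c$ on $\mathcal E$. Define $\hat\omega\equiv\tilde\omega/\int\tilde\omega\,dP_X$ on $\mathcal E$, and $\hat\omega\equiv\omega_d$ otherwise. Because (A.7) holds for every fixed small $c_1$, (A.11) gives the uniform convergence of $\hat\omega/\omega_d$.

Next, $\hat h_\ell^\top\hat y_\ell=\hat h_\ell^\top(\hat y_\ell-\hat A_\ell\alpha_\ell)$. By (3.4) and (A.6),

$$E(\hat y_\ell-\hat A_\ell\alpha_\ell)=\frac1bE[I_\ell\{s\circ\gamma(g)\}\mu(X)]+O(b^J\|m\|_\ell).$$

Apply (A.8) with $\hat K_\ell=\hat h_\ell^\top$, first for $U=Y-R^\top\alpha_\ell$ and then for $U=s_D$. This yields

$$b\sum_\ell\hat h_\ell^\top\hat y_\ell=\int\tilde\omega\mu\,dP_X+r_1,\qquad b\sum_\ell\hat h_\ell^\top\hat s_\ell=\int\tilde\omega\,dP_X+r_2,$$

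where $E\{1_{\mathcal E}(|r_1|+|r_2|)\}\le C(N^{-1/2}+\epsilon_mb^J)$. The second sum equals $\sum_\ell W_\ell/N\ge c$ on $\mathcal E$, and $|\mu|\le2/|s_d|$. Taking the ratio, and using truncation and (A.7) off $\mathcal E$, proves the upper bound.

For the converse, take $a=s/s_d$, which satisfies (2.2) with $l=J$. Use the two-point argument after the Lemma, and the second construction in the proof for Theorem 2 with $J$ in place of $k$. All distributions involved satisfy (3.4) and $|g-T|\le\epsilon_g$. Their effects are constant, so every weighted average of $\mu_d(X)$ equals $\beta_d$, and the lower bound follows. ∎
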